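\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Federated Temporal Difference Learning Under Model Mismatch: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Federated TD Under Model Mismatch: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
In federated temporal difference learning (\textsf{FedTD(0)}), agents that sample perturbed copies of a Markov chain pool their estimates in order to evaluate the unperturbed chain. Beikmohammadi, Khirirat, Richt\'arik and Magn\'usson state Euclidean error bounds for this method under \emph{i.i.d.} and \emph{Markovian} sampling. Their proof treats every state as updated at every step, and every stochastic matrix as having spectral norm one. We first give a short, self-contained proof of their bounds under these two premises, with no loss in any constant. The proof uses one fixed matrix and one martingale inequality, and it replaces an exponential dependence on the number of local steps by a linear one. We then use the same argument to prove modified bounds that need neither premise. Some modification is unavoidable: explicit examples show that the bounds, as printed, are false.
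\end{abstract}

\section{Introduction}\label{sec:intro}
Temporal difference (TD) learning~\cite{sutton} estimates the value of a policy from observed transitions. In \emph{federated reinforcement learning} (FedRL), several agents do this in parallel and a server averages their estimates from time to time. If each agent sees a slightly wrong transition kernel, each is biased on its own, but the biases may cancel in the average.

Beikmohammadi et al.~\cite{source} quantify this cancellation for tabular \textsf{FedTD(0)}. Their main result, Theorems~3 and~4 of~\cite{source}, bounds the error by a geometric transient, two mismatch terms and a sampling term. The proof solves each agent's recursion with that agent's own matrix, compares the powers of these matrices through a series expansion, and, for i.i.d.\ sampling, nests three applications of a vector Bernstein inequality.

That proof also rests on two premises that the hypotheses do not supply:
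\begin{description}
\item[(P1)] Each local step applies the Bellman update to \emph{all} states. The stated algorithm changes only the visited state. The switch occurs in Step~2 of the proof of~\cite[Lemma~3]{source}.
\item[(P2)] The transition matrices have spectral norm at most one. For a row-stochastic matrix this holds only if the matrix is doubly stochastic.
\end{description}
We therefore ask: \emph{how much of the result is true, and how little is needed to prove it?}

\paragraph{Contributions.}
The printed theorems are false, so we do not prove them literally. We prove the following.
\begin{itemize}
\item First, we give a \textbf{short proof of both printed inequalities under (P1) and (P2)}, for all step sizes and with smaller error terms (Theorems~\ref{thm:sweep-iid} and~\ref{thm:sweep-markov}). We need (P2) only for the true kernel. Without (P2), the inequalities hold after multiplication by the constant $C_\mu$ that already appears in them.
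\item We extend the argument to the \textbf{algorithm as stated, with neither premise} (Theorems~\ref{thm:one-iid} and~\ref{thm:one-markov}). The rate then involves the frequency of visits to each state, and mismatch is measured on the laws of the sampled transitions.
\item Finally, we give \textbf{counterexamples}. The printed inequalities fail if either premise is dropped. Moreover, the stated algorithm can stay biased even when the kernels average exactly to the true one.
\end{itemize}
The simplification comes from averaging over the agents \emph{before} solving the recursion. The average evolves by a single matrix built from the true kernel. Since the iterates stay in a fixed cube, all mismatch becomes an additive input with a deterministic bound, and all noise forms one martingale. No power of an agent's matrix is ever formed.

\section{Related Work}\label{sec:related}
\subsection{Single-agent TD Learning Algorithms}
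Writing the tabular TD error as a transient plus a weighted martingale is standard; see~\cite[Section~4.2]{chen} for synchronous updates and~\cite{kaya} for the use of the mean asynchronous operator. For Markovian data, conditioning on the distant past is used in~\cite{bhandari,srikant}, and splitting the noise into interleaved martingales is used in~\cite{duchi}. We borrow both devices for Theorem~\ref{thm:one-markov}. Our only concentration tool is an inequality of Pinelis~\cite{pinelis}, which we reprove in a few lines with his $\cosh$ potential.

\subsection{Distributed and Federated RL Algorithms}
\paragraph{Averaged Iterates.}
Following the agents' average between communications is a familiar device from local SGD~\cite{stich}, and it has been used for federated $Q$-learning~\cite{jin,woo,wys}. The boundedness of tabular iterates is also well known and appears in~\cite{source,wys}. We claim neither idea. Our observation is that together they make most of the analysis in~\cite{source} unnecessary.

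\paragraph{FedRL under Heterogeneous Environments.}
Apart from~\cite{source}, the closest work is by Wang, Yang and Su~\cite{wys}. They bound the sup-norm error of synchronous federated $Q$-learning, with a drift term of the same form as in Theorem~\ref{thm:sweep-iid}. They restrict the step size, control each agent's error with high probability, and feed this back into the global recursion. Federated TD with function approximation is studied in~\cite{wang}. The analyses of federated linear stochastic approximation in~\cite{mangold,levin} expand the error in products of random matrices and give moment bounds, and~\cite{zhu} treats a drift-corrected method under Markovian sampling. These works address more general problems, and the drift term in~\cite{levin} is sharper than ours for small heterogeneity. We know of no other proof, and no earlier correction, of the bounds in~\cite{source}.

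\section{Model and Background}\label{sec:model}
\paragraph{Markov Reward Process and Value Function.}
A fixed policy $\mu$ induces a row-stochastic matrix $P_\mu$ on $S$ states and a reward vector $r\in[0,1]^S$. For $\gamma\in(0,1)$ put $M=1/(1-\gamma)$. The value function is the solution $V\in[0,M]^S$ of $V=r+\gamma P_\mu V$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\one_s$ is the indicator vector of state $s$. Agent $i\in\{1,\dots,N\}$ has a row-stochastic kernel $\hat P_i$.

\begin{assumption}\label{as:kernel}
$\|\hat P_i-P_\mu\|\le\Delta$ for all $i$, and $\|\frac1N\sum_i\hat P_i-P_\mu\|\le\Lambda/\sqrt N$.
\end{assumption}

As in~\cite{source}, let $C_P$ and $C_\mu$ satisfy $\|\hat P_i^l\|\le C_P$ and $\|P_\mu^l\|\le C_\mu$ for all $i$ and all $l\ge0$. Both are at least $1$. One can always take $C_\mu=\sqrt S$, and under (P2) one can take $C_\mu=1$.

\paragraph{Rounds and Sampling.}
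Fix $\alpha\in(0,1)$, $\beta\in(0,1]$, an integer $K\ge1$, and $V^{(0)}\in[0,M]^S$; the proofs in~\cite{source} use $V^{(0)}=0$. Round $m\ge0$ consists of the steps $j=mK,\dots,mK+K-1$, and every agent starts it from $V^{(m)}$. At step $j$, agent $i$ observes a state $s_{ij}$, draws $s'_{ij}\sim\hat P_i(s_{ij},\cdot)$, and replaces its estimate $x_{ij}$ by $x_{ij}^+$. The server ends the round by setting
\[
V^{(m+1)}=(1-\beta)V^{(m)}+\frac\beta N\sum_i x^+_{i,mK+K-1}.
\]
Agents sample independently of one another. In the \emph{i.i.d.} regime, $s_{ij}$ is drawn afresh from a distribution $\pi_i$. In the \emph{Markovian} regime, $s_{i,j+1}=s'_{ij}$. We bound $e^{(t)}=V^{(t)}-V$ for fixed $t\ge1$ and confidence parameter $\delta\in(0,1)$.

\paragraph{Two Local Updates.}
We drop the indices $i,j$ where no confusion can arise. Algorithm~2 of~\cite{source} uses the \emph{one-state} update
\begin{equation}\label{eq:one}
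x^+=x+\alpha\,[\,r(s)+\gamma x(s')-x(s)\,]\,\one_s .
\end{equation}
The recursion analyzed there, $x^+-V=[(1-\alpha)I+\alpha\gamma\hat P_i](x-V)+\alpha\gamma(\hat P_i-P_\mu)V+\alpha\xi$, is instead the \emph{full-sweep} update
\begin{equation}\label{eq:sweep}
x^+=(1-\alpha)x+\alpha(r+\gamma\hat P_ix+\xi),\qquad
\xi=\gamma\,[\,x(s')-(\hat P_ix)(s)\,]\,\one_s .
\end{equation}
Premise (P1) means that \eqref{eq:sweep} is used. The vector $\gamma\hat P_ix+\xi$ is $\gamma\hat P_ix$ with entry $s$ replaced by $\gamma x(s')$. Hence, for $x\in[0,M]^S$,
\begin{equation}\label{eq:cube}
\gamma\hat P_ix+\xi\in[0,\gamma M]^S\qquad\text{and}\qquad\|\xi\|\le\gamma M .
\end{equation}
Since $1+\gamma M=M$, both updates and the server step preserve the cube $[0,M]^S$. All iterates therefore lie in it.

\paragraph{The Printed Bounds.}
For $\lambda\in(0,1]$ define
\[
\rho_\lambda=1-\beta+\beta(1-\alpha\lambda)^K,\qquad
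v_\lambda=\min\{\alpha^2\beta^2Kt,\ \alpha\beta/\lambda\},
\]
and write $q=1-\alpha(1-\gamma)$, $\rho=\rho_{1-\gamma}$ and $v=v_{1-\gamma}$. Under Assumption~\ref{as:kernel}, Theorems~3 and~4 of~\cite{source} assert, respectively,
\begin{align}
\|e^{(t)}\|&\le\rho^t\|e^{(0)}\|+\frac{B_1}{\sqrt N}+\alpha^2B_2+4M\alpha\beta\sqrt{\frac{Kt}{N}}\;a_\delta^3,\label{eq:printed-iid}\\
\|e^{(t)}\|&\le\rho^t\|e^{(0)}\|+\frac{B_1}{\sqrt N}+\alpha^2B_2+\beta M(2M\tau_\beta+t\beta),\label{eq:printed-markov}
\end{align}
the first with probability at least $1-\delta$. Here
\[
B_1=\frac{\gamma\Lambda\sqrt S\,M^2}{1-q^K},\qquad
B_2=\frac{\gamma^2C\Delta\sqrt S\,M}{1-q^K},\qquad
C=\exp(K(C_P+C_\mu)),
\]
and $a_\delta^2=2(\log(3Kt/\delta)+1/4)$.\footnote{This formula has an unmatched parenthesis in~\cite{source}. Our upper bounds use only $a_\delta^2\ge2\log(3/\delta)$, which holds under either reading.} Following~\cite[Definition~2]{source}, $\tau_\epsilon$ is the first round from which every $\|\xi_{ij}\|$ is at most $\epsilon$, with $\tau_\epsilon=\infty$ if there is none.

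\section{Full-Sweep \textsf{FedTD(0)} under Model Mismatch}\label{sec:sweep}
This section treats the recursion analyzed in~\cite{source}. The whole effect of mismatch is contained in
\[
B=\gamma M^2\sqrt S\left(\frac{\Lambda}{\sqrt N}+\alpha\gamma(K-1)\Delta\right).
\]

\subsection{Analysis for I.I.D. Setting}
\begin{theorem}[Full sweep, i.i.d.\ or Markovian sampling]\label{thm:sweep-iid}
Run \textsf{FedTD(0)} with update \eqref{eq:sweep} under Assumption~\ref{as:kernel}. With probability at least $1-\delta$,
\[
\|e^{(t)}\|\le C_\mu\left[\rho^t\|e^{(0)}\|+B+\gamma M\sqrt{\frac{2v\log(2/\delta)}{N}}\right].
\]
The bracket is at most the right-hand side of \eqref{eq:printed-iid}. In particular, \eqref{eq:printed-iid} holds if $\|P_\mu\|\le1$.
\end{theorem}

\begin{remark}
The term in $\Delta$ is linear in $K$ and vanishes for $K=1$, whereas $B_2$ is exponential in $K$. The term in $\Lambda$ no longer diverges as $\alpha\to0$, and the sampling term stays bounded as $t\to\infty$.
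\end{remark}

\subsection{Analysis for Markovian Setting}
\begin{theorem}[Full sweep, pathwise bound]\label{thm:sweep-markov}
In the setting of Theorem~\ref{thm:sweep-iid}, on every sample path,
\[
\|e^{(t)}\|\le C_\mu\left[\rho^t\|e^{(0)}\|+B+\beta M(\gamma M\tau_\beta+t\beta)\right].
\]
The bracket is at most the right-hand side of \eqref{eq:printed-markov}. In particular, \eqref{eq:printed-markov} holds if $\|P_\mu\|\le1$.
\end{theorem}

\begin{remark}
The quantity $\tau_\beta$ constrains the size of individual noise terms, which mixing does not reduce. Theorem~\ref{thm:sweep-iid} covers Markovian sampling without it, and keeps the factor $1/\sqrt N$ in the sampling term.
\end{remark}

\section{Extension to One-State \textsf{FedTD(0)} under Model Mismatch}\label{sec:one}
We now drop both premises. Under \eqref{eq:one}, a row of $\hat P_i$ matters in proportion to how often agent $i$ visits it. We therefore compare the joint laws of the pairs $(s,s')$.

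\begin{assumption}\label{as:flow}
$P_\mu$ is irreducible, with stationary distribution $\pi$. The matrices $F=\diag(\pi)P_\mu$ and $F_i=\diag(\pi_i)\hat P_i$ satisfy $\|F_i-F\|\le\tilde\Delta$ for all $i$, and $\|\frac1N\sum_iF_i-F\|\le\tilde\Lambda/\sqrt N$.
\end{assumption}

If every $\pi_i$ equals $\pi$, Assumption~\ref{as:kernel} gives these inequalities with $\tilde\Delta=\pi_{\max}\Delta$ and $\tilde\Lambda=\pi_{\max}\Lambda$. In this section, $\lambda=(1-\gamma)\pi_{\min}$.

\subsection{Analysis for I.I.D. Setting}
\begin{theorem}[One state, i.i.d.\ sampling]\label{thm:one-iid}
Run \textsf{FedTD(0)} with update \eqref{eq:one} and i.i.d.\ sampling under Assumption~\ref{as:flow}. With probability at least $1-\delta$,
\[
\|e^{(t)}\|\le\rho_\lambda^t\|e^{(0)}\|
+\frac{2M\sqrt S}{\lambda}\Big(\frac{\tilde\Lambda}{\sqrt N}+\alpha(K-1)\tilde\Delta\Big)
+2M\sqrt{\frac{2v_\lambda\log(2/\delta)}{N}} .
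\]
\end{theorem}

\begin{remark}
The last term is still at most the last term of \eqref{eq:printed-iid}. When all agents sample from $\pi$, the qualitative conclusions of~\cite{source} thus hold for the stated algorithm: convergence is linear, the terms due to $\Lambda$ and to sampling decay as $1/\sqrt N$, and the term due to $\Delta$ vanishes with $\alpha$.
\end{remark}

\subsection{Analysis for Markovian Setting}
Here each $\hat P_i$ is assumed irreducible and aperiodic, and $\pi_i$ is its stationary distribution. In place of $\tau_\beta$ we use an ordinary mixing time: an integer $L\ge1$ with $\|\hat P_i^L(s,\cdot)-\pi_i\|_1\le\alpha$ for all $i$ and $s$.

\begin{theorem}[One state, Markovian sampling]\label{thm:one-markov}
Run \textsf{FedTD(0)} with update \eqref{eq:one} and Markovian sampling, from any initial states, under Assumption~\ref{as:flow} and with $L$ as above. With probability at least $1-\delta$,
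\begin{align*}
\|e^{(t)}\|\le{}&\rho_\lambda^t\|e^{(0)}\|
+\frac{2M}{\lambda}\Big(\frac{\tilde\Lambda\sqrt S}{\sqrt N}+3\alpha(L+K)\Big)\\
&+2M\sqrt{\frac{2(L+1)v_\lambda\log(2(L+1)/\delta)}{N}} .
\end{align*}
\end{theorem}

\section{Counterexamples}\label{sec:counter}
\paragraph{Effect of Dropping Either Premise.}
The printed bounds fail even without mismatch, because the transient $\rho^t\|e^{(0)}\|$ is too small.

\begin{proposition}\label{prop:false}
Let $\gamma=1/3$, $\alpha=\beta=1/2$, $K=t=1$ and $V^{(0)}=0$, and fix $N$ and $\delta$. In each case below there is an instance with strictly positive kernels, satisfying Assumption~\ref{as:kernel}, on which \eqref{eq:printed-iid} and \eqref{eq:printed-markov} fail on every sample path:
\begin{enumerate}
\item[(a)] update \eqref{eq:one}, with doubly stochastic kernels;
\item[(b)] update \eqref{eq:sweep}, with row-stochastic kernels.
\end{enumerate}
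\end{proposition}

Case (a) refutes the theorems for the stated algorithm. Case (b) shows that the factor $C_\mu$ cannot be deleted from Theorems~\ref{thm:sweep-iid} and~\ref{thm:sweep-markov}.

\paragraph{Effect of Unequal Sampling Distributions.}
Federated TD is known to target the root of the agents' averaged operator, which depends on their sampling distributions~\cite{mangold,zhu}. The next example uses this to show why Section~\ref{sec:one} cannot rely on Assumption~\ref{as:kernel} alone.

\begin{proposition}\label{prop:bias}
For every even $N$ there is a two-state instance with $\frac1N\sum_i\hat P_i=P_\mu$ and the following property. If $K=1$ and each agent uses \eqref{eq:one} with i.i.d.\ samples from its own stationary distribution, then $\liminf_{t\to\infty}\E\|e^{(t)}\|\ge\gamma/6$ for all $\alpha$ and $\beta$.
\end{proposition}

\section{Conclusion}
For the recursion analyzed in~\cite{source}, the error bounds follow from averaging the updates, bounding the disagreement between agents deterministically, and applying one martingale inequality. They hold as printed when the true kernel is doubly stochastic, and up to the factor $C_\mu$ in general. For the one-state algorithm the printed bounds are false, and the same argument gives replacements that account for how often states are visited. We have not tried to optimize their dependence on $S$, $\pi_{\min}$ or $1-\gamma$.

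\appendix
\section{Notation}
A bar denotes the average over agents, as in $\bar x_j=\frac1N\sum_ix_{ij}$. Sums over $j$ run over $0\le j<Kt$. The all-ones vector is $\one$, and $\|\cdot\|_\infty$ is the maximum norm.

\section{Basic Inequalities}
Lemma~\ref{lem:azuma} controls the noise, and Lemma~\ref{lem:unroll} solves the recursion.

\begin{lemma}[Pinelis~\cite{pinelis}]\label{lem:azuma}
Let $z_1,\dots,z_n$ be martingale differences in $\R^S$ with $\|z_l\|\le c_l$, where the $c_l$ are constants and $\sum_lc_l^2\le b$ for some $b>0$. Then $\|\sum_lz_l\|\le\sqrt{2b\log(2/\delta)}$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $\|x\|=a$, and let $z$ be centered with $\|z\|\le c$. The variable $U=a^2+c^2+2\langle x,z\rangle$ is at least $\|x+z\|^2$. It lies in $[(a-c)^2,(a+c)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt u=\sum_ku^k/(2k)!$ is increasing and convex for $u\ge0$, so
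\[
\E\cosh\|x+z\|\le\tfrac12[\cosh(a-c)+\cosh(a+c)]=\cosh a\cosh c\le e^{c^2/2}\cosh\|x\| .
\]
Applying this conditionally to each $\theta z_l$ gives $\E\cosh(\theta\|\sum_lz_l\|)\le e^{\theta^2b/2}$ for $\theta>0$. Hence $\Pr(\|\sum_lz_l\|\ge y)\le2e^{\theta^2b/2-\theta y}$. Take $\theta=y/b$. \qed
\end{proof}

\begin{lemma}\label{lem:unroll}
Let $\lambda\in(0,1]$, and let $A$ be a fixed matrix with $\|A^l\|\le c(1-\alpha\lambda)^l$ for all $l\ge0$. Suppose that at every step
\begin{equation}\label{eq:avg}
\bar x_j^+-V=A(\bar x_j-V)+\alpha u_j .
\end{equation}
Then there are deterministic matrices $W_j$ and weights $0\le w_j\le\alpha\beta$ such that
\[
\|e^{(t)}\|\le c\rho_\lambda^t\|e^{(0)}\|+\Big\|\sum_jW_ju_j\Big\|,\qquad\|W_j\|\le cw_j .
\]
The weights of each round sum to at most $\beta/\lambda$. Moreover, $\sum_jw_j\le1/\lambda$ and $\sum_jw_j^2\le v_\lambda$.
\end{lemma}
\begin{proof}
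Let $R=(1-\beta)I+\beta A^K$. One round gives $e^{(m+1)}=Re^{(m)}+\alpha\beta\sum_{k<K}A^{K-1-k}u_{mK+k}$. Thus
\[
e^{(t)}=R^te^{(0)}+\sum_jW_ju_j,\qquad W_{mK+k}=\alpha\beta R^{t-1-m}A^{K-1-k}.
\]
Every polynomial $p$ with nonnegative coefficients satisfies $\|p(A)\|\le c\,p(1-\alpha\lambda)$. So $\|R^t\|\le c\rho_\lambda^t$, and we may take $w_{mK+k}=\alpha\beta\rho_\lambda^{t-1-m}(1-\alpha\lambda)^{K-1-k}$. The weights of round $m$ sum to $\rho_\lambda^{t-1-m}(1-\rho_\lambda)/\lambda\le\beta/\lambda$, and summing over $m$ gives at most $1/\lambda$. The bound on $\sum_jw_j^2$ now follows from $w_j\le\alpha\beta$. \qed
\end{proof}

\section{Proof of Main Results}
\subsection{Proof of Theorems~\ref{thm:sweep-iid} and~\ref{thm:sweep-markov}}
\paragraph{Step 1) Average the update.}
Let $A=(1-\alpha)I+\alpha\gamma P_\mu$. The binomial theorem gives $\|A^l\|\le C_\mu q^l$. Averaging \eqref{eq:sweep} and subtracting $V=AV+\alpha r$ gives \eqref{eq:avg} with
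\[
u_j=h_j+\bar\xi_j,\qquad h_j=\frac\gamma N\sum_i(\hat P_i-P_\mu)x_{ij}.
\]
So Lemma~\ref{lem:unroll} applies with $c=C_\mu$ and $\lambda=1/M$.

\paragraph{Step 2) Bound the mismatch.}
The agents agree at the start of a round. By \eqref{eq:sweep} and \eqref{eq:cube}, each step increases the distance between two agents in the maximum norm by at most $\alpha\gamma M$. Hence $\|x_{ij}-x_{1j}\|\le\alpha\gamma(K-1)M\sqrt S$, while $\|x_{1j}\|\le M\sqrt S$. Writing $x_{ij}=x_{1j}+(x_{ij}-x_{1j})$ and using Assumption~\ref{as:kernel},
\[
\|h_j\|\le\gamma M\sqrt S\Big(\frac\Lambda{\sqrt N}+\alpha\gamma(K-1)\Delta\Big)=\frac BM .
\]
Since $\sum_jw_j\le M$, we get $\|\sum_jW_jh_j\|\le C_\mu B$.

\paragraph{Step 3) Bound the noise.}
Order the transitions by $j$, and then by $i$. Given the earlier transitions and $s_{ij}$, the vector $x_{ij}$ is known and $s'_{ij}$ has law $\hat P_i(s_{ij},\cdot)$, in either regime. So the vectors $W_j\xi_{ij}/N$ are martingale differences, of norm at most $C_\mu\gamma Mw_j/N$. Lemma~\ref{lem:azuma} with $b=(C_\mu\gamma M)^2v/N$ gives the inequality of Theorem~\ref{thm:sweep-iid}.

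For Theorem~\ref{thm:sweep-markov}, use $\|\bar\xi_j\|\le\gamma M$ in the first $\tau_\beta$ rounds and $\|\bar\xi_j\|\le\beta$ afterwards. Each round has weight at most $\beta M$, so $\|\sum_jW_j\bar\xi_j\|\le C_\mu\beta M(\gamma M\tau_\beta+t\beta)$.

\paragraph{Step 4) Compare with the printed constants.}
We have $1-q^K\le\min\{1,\alpha K/M\}$ and $C\ge e^{2K}\ge K^2$. Therefore $B_1\ge\gamma M^2\sqrt S\Lambda$ and $\alpha^2B_2\ge\alpha\gamma^2M^2\sqrt SK\Delta$, so $B\le B_1/\sqrt N+\alpha^2B_2$. For the sampling terms, use $\gamma<1$, $\sqrt v\le\alpha\beta\sqrt{Kt}$ and $\sqrt{2\log(2/\delta)}\le a_\delta\le a_\delta^3$. \qed

\subsection{Proof of Theorem~\ref{thm:one-iid}}
\paragraph{Step 1) Write the update in terms of the transition law.}
For an $S\times S$ matrix $Q$ let
\[
g_Q(x)=\diag(Q\one)(r-x)+\gamma Qx ,
\]
which is linear in $Q$ and affine in $x$. Update \eqref{eq:one} reads $x^+=x+\alpha g_\Phi(x)$ with $\Phi=\one_s\one_{s'}^\top$. Let $x,y\in[0,M]^S$. If $Q$ is the law of a pair of states, it is a mixture of such matrices $\Phi$, and so
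\begin{equation}\label{eq:law}
\|g_Q(x)\|\le M,\qquad\|g_Q(x)-g_Q(y)\|\le2\|x-y\| .
\end{equation}
In particular, a step moves an agent by at most $\alpha M$, and a round moves the server by at most $\alpha MK$. For arbitrary $Q$ and $z$, both $\diag(Q\one)z$ and $Qz$ have norm at most $\sqrt S\|Q\|\|z\|_\infty$. Hence
\begin{equation}\label{eq:any}
\|g_Q(x)\|\le2M\sqrt S\|Q\|,\qquad\|g_Q(x)-g_Q(y)\|\le2\sqrt S\|Q\|\|x-y\| .
\end{equation}

\paragraph{Step 2) Average the update.}
Let $A=I-\alpha\diag(\pi)+\alpha\gamma F$, a nonnegative matrix. Because $\pi$ is stationary, row $s$ and column $s$ of $A$ both sum to $1-\alpha(1-\gamma)\pi(s)$. Schur's test bounds $\|A\|^2$ by the product of the largest absolute row sum and the largest absolute column sum, so $\|A\|\le1-\alpha\lambda$. Since $g_F(V)=0$, we have $A(x-V)=x-V+\alpha g_F(x)$. Thus Lemma~\ref{lem:unroll} applies with $c=1$ and
\begin{equation}\label{eq:u}
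u_j=\frac1N\sum_i\big[g_{\Phi_{ij}}(x_{ij})-g_F(x_{ij})\big].
\end{equation}

\paragraph{Step 3) Bound the mismatch and the noise.}
Write $u_j=h_j+\bar\zeta_j$, where $\zeta_{ij}=g_{\Phi_{ij}}(x_{ij})-g_{F_i}(x_{ij})$ and $h_j=\frac1N\sum_ig_{F_i-F}(x_{ij})$. In round $m$, each $x_{ij}$ is within $\alpha M(K-1)$ of $V^{(m)}$. Comparing $h_j$ with $g_{\bar F-F}(V^{(m)})$ by \eqref{eq:any} gives
\[
\|h_j\|\le2M\sqrt S\big(\tilde\Lambda/\sqrt N+\alpha(K-1)\tilde\Delta\big).
\]
Since $\sum_jw_j\le1/\lambda$, this yields the second term of the theorem. Each $\Phi_{ij}$ has mean $F_i$ and is independent of the earlier transitions. So the vectors $W_j\zeta_{ij}/N$ are martingale differences, of norm at most $2Mw_j/N$ by \eqref{eq:law}. Lemma~\ref{lem:azuma} with $b=4M^2v_\lambda/N$ yields the last term. \qed

\subsection{Proof of Theorem~\ref{thm:one-markov}}
Steps 1) and 2) of the preceding proof do not depend on the sampling regime, so it remains to bound $\sum_jW_ju_j$ with $u_j$ as in \eqref{eq:u}. Since $\|u_j\|\le2M$, the steps $j<L$ contribute at most $2\alpha\beta ML\le2\alpha ML/\lambda$.

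\paragraph{Step 1) Freeze the iterate $L$ steps back.}
Let $\mathcal G_j$ be generated by the states $s_{il}$ of all agents with $l\le j$. For $j\ge L$ put $y_j=V^{(\lfloor(j-L)/K\rfloor)}$. This vector is $\mathcal G_{j-L}$-measurable, and $\|x_{ij}-y_j\|\le\alpha M(L+K-1)$. Define
\[
\zeta_{ij}=g_{\Phi_{ij}}(y_j)-\E[g_{\Phi_{ij}}(y_j)\mid\mathcal G_{j-L}],\qquad h_j=u_j-\bar\zeta_j .
\]
By \eqref{eq:law}, replacing every $x_{ij}$ by $y_j$ in \eqref{eq:u} changes $u_j$ by at most $4\alpha M(L+K-1)$. By the choice of $L$, the conditional law of $(s_{ij},s'_{ij})$ is within $\alpha$ of $F_i$ in $\ell_1$. So the conditional expectation above is within $\alpha M$ of $g_{F_i}(y_j)$. What remains of $h_j$ is $g_{\bar F-F}(y_j)$, and \eqref{eq:any} gives
\[
\|h_j\|\le4\alpha M(L+K)+2M\sqrt S\,\tilde\Lambda/\sqrt N .
\]
Multiplying by $1/\lambda$ and adding the contribution of the steps $j<L$ gives at most the second term of the theorem.

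\paragraph{Step 2) Bound the noise.}
Given $\mathcal G_{j-L}$, the vectors $\zeta_{1j},\dots,\zeta_{Nj}$ are independent and centered, and every $\zeta_{il}$ with $l\le j-L-1$ is known. So, as $j\ge L$ ranges over one residue class modulo $L+1$, the vectors $W_j\zeta_{ij}/N$ are martingale differences of norm at most $2Mw_j/N$. Apply Lemma~\ref{lem:azuma} to each class, with failure probability $\delta/(L+1)$. If $\nu_k$ is the sum of $w_j^2$ over class $k$, the Cauchy--Schwarz inequality gives $\sum_k\sqrt{\nu_k}\le\sqrt{(L+1)v_\lambda}$. This yields the last term. \qed

\subsection{Proof of Proposition~\ref{prop:false}}
Take $\hat P_i=P_\mu=\one\pi^\top$, with $\pi$ a strictly positive distribution. Assumption~\ref{as:kernel} holds for all $\Delta,\Lambda>0$, and for each instance we choose them so small that $B_1/\sqrt N+\alpha^2B_2\le1$. We have $M=3/2$ and $\rho=5/6$. Also $\tau_\beta=0$, because $\|\xi\|\le\gamma M=\beta$. So the right-hand sides of \eqref{eq:printed-iid} and \eqref{eq:printed-markov} are at most $\frac56\|V\|+c_0$, with $c_0$ independent of $S$.

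For (a), let $\pi$ be uniform and $r=\one$. Then $V=\frac32\one$, and $V^{(1)}$ is an average of vectors $\frac14\one_s$.

For (b), let $\pi(1)=\frac12$ and $r=\one_1$. Then $V=\one_1+\frac14\one$ and $V^{(1)}=\frac14\one_1$.

In both cases $\|V\|\ge\sqrt S/4$ and $\|e^{(1)}\|\ge\|V\|-\frac14$. This exceeds $\frac56\|V\|+c_0$ once $S$ is large. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}
Let $\sigma=(1,-1)^\top$, $r=(1,0)^\top$ and $P_\mu=\frac12\one\one^\top$, so that $\sigma^\top V=1$. Put $\pi_\pm=\frac12\one\pm\frac14\sigma$. Give half of the agents the kernel $\one\pi_+^\top$ and the other half $\one\pi_-^\top$. These kernels average to $P_\mu$ and have stationary distributions $\pi_\pm$, so $\bar F=\frac14\one\one^\top+\frac1{16}\sigma\sigma^\top$.

Since $K=1$, we have $\E V^{(t+1)}=\E V^{(t)}+\alpha\beta\,g_{\bar F}(\E V^{(t)})$. Hence $z_t=\sigma^\top\E V^{(t)}$ satisfies
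\[
z_{t+1}=z_t+\alpha\beta\Big(\frac{1-z_t}2+\frac{\gamma z_t}8\Big),
\]
and converges to $4/(4-\gamma)$. Finally, $\E\|e^{(t)}\|\ge|z_t-1|/\sqrt2$, and the right-hand side tends to $\gamma/(\sqrt2(4-\gamma))\ge\gamma/6$. \qed

\end{document}
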